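# On the Call Complexity of Positive Generative SPARQL

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative SPARQL has an operator, GenOp, that calls a language model, and its occurrences may depend on each other cyclically. We determine how many model calls complete evaluation requires. We consider fixed positive patterns under the self-support reading of cycles. We assume a known finite vocabulary with exact matching, and a deterministic black-box model with boundedly many outputs per prompt.

On instances of size $n$, the optimal worst-case number of calls is $n^{\kappa+o(1)}$, where $\kappa$ is an explicit max–min over limits of entropy functions. A polynomial-time evaluator attains this bound in a constant number of batches. On every instance, it is within a constant factor of the best randomized worst-case guarantee.

The best first-order query plan has exponent $\sigma$, obtained by exchanging the maximum and the minimum. Negation, order, and a choice among finitely many plans do not lower $\sigma$. The gap is unbounded: for all $d\ge2$ and $\varepsilon>0$, some pattern has $\kappa\le1+\varepsilon$ and $\sigma=d$. Plans that can count come arbitrarily close to $\kappa$. Whether $\kappa=\sigma$ is undecidable.

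## 1 Introduction

SPARQL evaluates graph patterns to sets of solution mappings (Pérez, Arenas, and Gutierrez 2009). Thapa and Staab (2026) add a pattern GenOp. It fills a prompt template with the values of some variables and binds other variables to the parsed outputs of a language model. Occurrences of GenOp may feed each other in a cycle. Their evaluator then accepts a mapping if it is *self-supporting*: each occurrence, prompted with values from the mapping, reproduces the values that the mapping gives to its outputs.

This leaves two questions. First, their evaluator is complete only under a *candidate coverage* assumption, which requires a heuristic to have proposed every answer. What does completeness cost without that assumption? Second, they propose optimization within the algebra as future work. How much can rewriting achieve? We measure both by the number of model calls.

**Example 1.** Consider the following query.

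```
SELECT * WHERE {
  ?x :trainTo ?y . ?y :flightTo ?z . ?z :busTo ?u .
  GenOp("Suggest a last stop for a trip via ?x and ?z" AS ?u, M) .
  GenOp("Suggest a first stop for a trip via ?y and ?u" AS ?x, M) .
}
```

The shape of this query comes from Abo Khamis, Ngo, and Suciu (2016). On $n$ triples, whichever GenOp runs first may receive $\Omega(n^2)$ distinct prompts. We show that every rewriting needs $n^{2-o(1)}$ calls, even one that splits into cases, invokes the operators repeatedly, and uses Minus and Opt. The optimal number of calls is $n^{3/2+o(1)}$.

Throughout, the pattern is fixed and positive, cycles are read by self-support, and values come from a known finite vocabulary and are compared by equality. The model is an arbitrary deterministic black box with at most $k$ outputs per prompt. We do not treat the least-fixpoint, stratified, or well-founded semantics of Thapa and Staab.

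**Contributions.** In this setting we prove the following.

(i) A deterministic polynomial-time evaluator is complete without candidate coverage. For $m$ occurrences of GenOp it uses at most $m$ batches. On every instance it is within a factor $\frac32m(m+1)$ of the best randomized guarantee over all models (Theorem 1).

(ii) The optimal exponent is an entropic parameter $\kappa$, also in the presence of cycles, unions, projections, and repeated templates (Theorem 2).

(iii) The optimal exponent of first-order plans is a second parameter $\sigma$. These plans include all rewritings in the counting-free SPARQL algebra. The lower bound also holds for an optimizer that chooses among finitely many plans with full knowledge of the data and the model (Theorem 3).

(iv) Plans can lose an arbitrarily large polynomial factor (Theorem 4), and counting recovers all but $n^\varepsilon$ of it (Proposition 2). Whether plans lose a polynomial factor on a given pattern is undecidable (Theorem 5).

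## 2 Related Work

Thapa and Staab (2026) charge constant cost per call and bound the symbolic work under coverage and exactness assumptions. GenSPARQL (Wu et al. 2026) and PLOP (Mang et al. 2026) save calls by placing operators within a plan, in the tradition of Hellerstein and Stonebraker (1993). Farsight (Colaco et al. 2026) repeatedly probes for calls that can still affect the answer, and guarantees that no answer changes. To our knowledge, the optimal number of calls for patterns with value-generating operators has not been determined before.

Competitive evaluation of expensive predicates was studied by Charikar et al. (2002), and for conjunctions of cached predicates by Carmo et al. (2007), who use hypergraph vertex covers. These works compare with the cheapest certificate for the actual input. With projection no constant ratio to that benchmark exists, since one successful call can certify an existential query. We instead fix the instance and take the worst case over models. Our evaluator adapts the hitting-set argument of Nisan and Smolensky (see Buhrman and de Wolf 2002), and Lemma 1 is the block-sensitivity bound of Nisan (1991).

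Entropic bounds on answer size under functional dependencies are due to Gottlob et al. (2012), extending Atserias, Grohe, and Marx (2013). Gogacz and Toruńczyk (2017) proved tightness using a construction of Chan and Yeung (2002), and Lemma 3 is a variant of their argument. Riis (2007) relates entropy to the number of fixed points of a cyclic system. Known join algorithms meet the weaker polymatroid bound (Abo Khamis, Ngo, and Suciu 2016; 2017), and Mengel and Romashchenko (2026) note that the entropic bound has not so far led to an evaluation algorithm. We meet an entropic bound in calls, though not in running time.

The relation between $\kappa$ and $\sigma$ resembles that between submodular and fractional hypertree width (Marx 2013). Atserias, Grohe, and Marx prove lower bounds for plans built from joins. Our lower bound covers all first-order plans, using the composition method of Feferman and Vaught (1959).

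## 3 Syntax, Semantics, and Cost

A *positive pattern* is given by

$$P::=\mathrm{BGP}\mid \mathrm{GenOp}(\pi(\bar x),\bar y)\mid P\ \mathrm{Join}\ P\mid P\ \mathrm{Union}\ P\mid \mathrm{Proj}_L(P)\mid \mathrm{Filter}_F(P),$$

where $F$ is a conjunction of atoms $\mathrm{bound}(v)$, $v=c$, and $v=v'$. The template $\pi$ includes its model specifier and may occur several times. The list $\bar y$ may be empty, which gives a Boolean test. We write $m$ for the number of GenOp occurrences and $C$ for the set of constants of $P$.

**Definition 1.** An *instance* $I=(G,D)$ consists of a finite vocabulary $D\supseteq C$ and a graph $G\subseteq D^3$. Its *size* is $\max(|G|,|D|)$.

The vocabulary contains the RDF terms and all values that a parsed output can take. A generated value and the term it matches are the same element of $D$, so compatibility is equality.

**Definition 2.** Fix $k\ge1$. A *prompt* is a pair $p=(\pi,\bar c)$ and a *fact* is a pair $(p,\bar d)$, where $\bar c,\bar d$ are tuples over $D$ of the arities required by $\pi$. A *model* is a set $M$ of facts with at most $k$ facts on each prompt. A *call* of $p$ returns the facts of $M$ on $p$, possibly none.

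The pattern $\mathrm{GenOp}(\pi(\bar x),\bar y)$ denotes the set of mappings $\mu$ on its variables with $((\pi,\mu(\bar x)),\mu(\bar y))\in M$. The other operators have their standard set semantics. A join of GenOps thus returns its self-supporting mappings. We write $P(I,M)$ for the set of answers. It is monotone in $M$.

**Definition 3.** An *evaluator* knows $P$, $k$, and $I$, makes calls adaptively, and outputs $P(I,M)$. Consider all randomized evaluators that err with probability at most $1/3$ on each model. Let $\mathrm{opt}_P(I)$ be the infimum, over these evaluators, of the maximum expected number of calls on any model. Let $\mathrm{opt}_P(n)$ be the maximum of $\mathrm{opt}_P(I)$ over instances of size at most $n$.

These evaluators may be tailored to $I$ and use unlimited computation. Asymptotic notation treats $P$ and $k$ as fixed.

**Lemma 1.** *Let $M$ be a model, and let $u_1,\dots,u_t$ be sets of facts, no two of which share a prompt. Suppose each $M\cup u_i$ is a model with $P(I,M\cup u_i)\ne P(I,M)$. Then $\mathrm{opt}_P(I)\ge t/3$.*

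*Proof.* Run an evaluator with the same coins on $M$ and on $M\cup u_i$. With probability at least $1/3$ both runs are correct, and hence differ. They can differ only if the run on $M$ calls a prompt of $u_i$. Sum over $i$. ∎

## 4 Minimal Rules and Entropic Exponents

### 4.1 Minimal Rules

A *rule* $Q=(V,B,\Gamma,\mathrm{hd})$ consists of:

- a set $V$ of variables, each occurring in $B$ or $\Gamma$;
- a set $B$ of triples over $V\cup C$;
- a set $\Gamma$ of facts over $V\cup C$, called *atoms*;
- a solution mapping $\mathrm{hd}$ with values in $V\cup C$.

For $g\in\Gamma$, let $X_g$ and $Y_g$ be the sets of variables in its prompt and in its output. A *valuation* $a:V\to D$ is extended by the identity on $C$. It is a *match* if $a(B)\subseteq G$ and $a(\Gamma)\subseteq M$, and it then yields the answer $a\circ\mathrm{hd}$.

Every positive pattern is equivalent to a finite union of rules with at most $m$ atoms each. To obtain them, distribute unions, rename projected variables apart, and substitute equalities. Boundness is decided syntactically, since all answers of a union-free pattern have the same domain. We fix such a set of *basic rules*.

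A *quotient* of a rule is its image under a substitution $V\to V\cup C$. The *canonical instance* of $Q$ is $I_Q=(B,V\cup C)$. The following definition adapts query minimization (Chandra and Merlin 1977) to bounded generation.

**Definition 4.** A rule is *consistent* if $\Gamma$ is a model over $I_Q$. It is *minimal* for $P$ if it is a consistent quotient of a basic rule and $\mathrm{hd}\notin P(I_Q,\Gamma\setminus\{g\})$ for every $g\in\Gamma$.

**Lemma 2.** *$P(I,M)$ is the set of answers of the finitely many minimal rules.*

The proof is in Appendix A. If no minimal rule has an atom, then no calls are needed. We exclude this case from now on.

### 4.2 Two Exponents

Finitely valued random variables indexed by $V$ define an entropy function $h:2^V\to\mathbb R$, measured in bits. The closure $\mathcal E_V$ of the set of these functions is a convex cone (Zhang and Yeung 1997). Its members are monotone and submodular. We write $h(Y\mid X)=h(X\cup Y)-h(X)$.

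For $S\subseteq\Gamma$, let $H_S$ be the compact set of all $h\in\mathcal E_V$ with

$$h(v)\le1\ \ (v\in V),\qquad h(\mathrm{var}(b))\le1\ \ (b\in B),\qquad h(Y_g\mid X_g)=0\ \ (g\in S).$$

Put $e(S,g)=\max_{h\in H_S}h(X_g)$. Informally, $S$ is the set of atoms already checked, and checking $g$ next can cost $n^{e(S,g)}$ calls.

**Definition 5.** The *call exponent* and the *plan exponent* of $Q$ are

$$\kappa(Q)=\max_{S\subsetneq\Gamma}\ \max_{h\in H_S}\ \min_{g\in\Gamma\setminus S}h(X_g),\qquad \sigma(Q)=\max_{S\subsetneq\Gamma}\ \min_{g\in\Gamma\setminus S}\ \max_{h\in H_S}h(X_g).$$

The exponents $\kappa(P)$ and $\sigma(P)$ are the maxima over minimal rules with $\Gamma\ne\emptyset$.

A *relation* $A$ is a nonempty finite set of functions on $V$, and $A[W]$ is its projection to $W$. A set $W$ is a *key* if $|A[W]|=|A|$. We call $A$ *$n$-bounded* if $|A[v]|\le n$ for all $v\in V$ and $|A[\mathrm{var}(b)]|\le n$ for all $b\in B$. We call it *$S$-functional* if it satisfies the functional dependency $X_g\to Y_g$ for every $g\in S$.

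**Lemma 3.** *Let $S\subseteq\Gamma$ and $n\ge2$.*

*(a) Let $A$ be $n$-bounded. Suppose that, for each $f\in S$, every value of $X_f$ occurs in $A$ with at most $k$ values of $Y_f$. Then $|A[X_g]|\le k^{|S|}n^{e(S,g)}$ for all $g\in\Gamma$.*

*(b) Let $h\in H_S$, let $\emptyset\ne U\subseteq\Gamma$, and put $\theta=\min_{g\in U}h(X_g)$. There are $n$-bounded $S$-functional relations of size at least $n^{\theta-o(1)}$ in which every $X_g$ with $g\in U$ is a key.*

Call a pattern *simple* if it is a join of a BGP and GenOps with pairwise distinct templates.

**Proposition 1.** *Every rule with $\Gamma\neq\emptyset$ satisfies $\kappa(Q)=\max_{g\in\Gamma}e(\Gamma,g)$. If $P$ is simple, its basic rule $Q$ is minimal, $\kappa(P)=\kappa(Q)$, and $\sigma(P)=\sigma(Q)$.*

Both statements are proved in Appendix A.

**Example 2.** In Example 1, every $h\in H_\Gamma$ satisfies

$$3\ge h(xy)+h(yz)+h(zu)\ge h(xyz)+h(y)+h(zu)\ge h(xyz)+h(yzu)=2h(V).$$

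Take $y,z,u$ independent with entropy $1/2$ each, and $x=(y,u)$. Then $h(xz)=3/2$, so $\kappa=3/2$. For $S=\emptyset$, either pair of placeholders can consist of independent bits while the other pair is constant. Hence $\sigma=2$.

### 4.3 From Relations to Instances

Let $Q$ be minimal, let $S\subsetneq\Gamma$, and let $A$ be $S$-functional. For $a\in A$, define $\hat a(v)=(v,a(v))$, regarded as a value outside $C$. Put

$$D_A=C\cup\bigcup_{a\in A}\hat a(V),\qquad G_A=\bigcup_{a\in A}\hat a(B),\qquad M_A=\bigcup_{a\in A}\hat a(S),$$

and $I_A=(G_A,D_A)$. If $A$ is $n$-bounded, then $I_A$ has size $O(n)$. The *colour map* $\chi$ sends $(v,c)$ to $v$ and fixes $C$.

**Lemma 4.** *For each $a\in A$, the set $M_A\cup\hat a(\Gamma\setminus S)$ is a model. On $I_A$, it has an answer that $M_A$ does not have.*

*Proof.* A fact on a prompt $p$ comes from an atom whose prompt is $\chi(p)$. By consistency there are at most $k$ such atoms. Each contributes at most one fact on $p$: an atom in $S$ by its dependency, and any other atom because it is instantiated only once. So the set is a model. In it, $\hat a$ is a match and yields $\hat a\circ\mathrm{hd}$.

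The map $\chi$ sends $G_A$ into $B$ and $M_A$ into $S$, so it sends matches to matches. If $\hat a\circ\mathrm{hd}\in P(I_A,M_A)$, then $\mathrm{hd}\in P(I_Q,S)$. By monotonicity, this contradicts minimality. ∎

## 5 Executable Evaluation with Optimal Cost

The evaluator maintains the set $K$ of called prompts and the set $N$ of returned facts.

**Definition 6.** A *residue* of a mapping $\mu\notin P(I,N)$ is an inclusion-minimal set $u$ of facts on prompts outside $K$ such that $N\cup u$ is a model and $\mu\in P(I,N\cup u)$.

**Algorithm 1** (EvalCover).

1. Set $K\gets\emptyset$ and $N\gets\emptyset$.
2. While some mapping has a residue:
   - Among the residues of all mappings, greedily choose a maximal family $\mathcal F$ in which no two share a prompt.
   - Call all prompts of $\mathcal F$ in one batch, and update $K$ and $N$.
3. Return $P(I,N)$.

**Theorem 1** (Optimality on every instance). *Let $P$ be a fixed positive pattern. On every instance $I$ and model $M$, EvalCover returns $P(I,M)$ in time polynomial in the size of $I$. It uses at most $m$ batches and at most $\frac32m(m+1)\,\mathrm{opt}_P(I)$ calls.*

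*Proof.* Always $N\subseteq M$. If $\mu\in P(I,M)\setminus P(I,N)$, then $M\setminus N$ contains a residue of $\mu$. So the output is correct. Residues are nonempty and have at most $m$ facts, so they can be enumerated in polynomial time.

Suppose a batch changes $(K,N)$ to $(K',N')$, and let $u'$ be a residue of $\mu$ afterwards. Then $(N'\setminus N)\cup u'$ contains a set $u$ that was a residue of $\mu$ before the batch. Since $N\cup u\subseteq N'\cup(u\cap u')$, minimality of $u'$ gives $u'\subseteq u$. By maximality of $\mathcal F$, the set $u$ has a fact on a prompt in $K'$. That fact is not in $u'$, so $|u'|<|u|$.

Hence the residues in batch $i$ have at most $m-i+1$ facts, and there are at most $m$ batches. Lemma 1, applied to the model $N$, gives $|\mathcal F|\le3\,\mathrm{opt}_P(I)$ in each batch. Summing over $i$ gives the bound. ∎

**Theorem 2** (Call complexity). *Let $P$ be a fixed positive pattern. EvalCover makes $O(n^{\kappa(P)})$ calls on instances of size at most $n$, and $\mathrm{opt}_P(n)\ge n^{\kappa(P)-o(1)}$.*

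*Proof. Upper bound.* Fix a batch. Each $u\in\mathcal F$ is a residue of some $\mu$. By Lemma 2, some minimal rule $Q$ has a match $a_u$ in $N\cup u$ that yields $\mu$. Put $S=\{g\in\Gamma:a_u(g)\in N\}$. Then $S\ne\Gamma$, because $\mu\notin P(I,N)$.

There are constantly many pairs $(Q,S)$. Fix one that occurs, and let $A$ consist of the corresponding valuations $a_u$. This relation is $n$-bounded. For $g\notin S$ we have $a_u(g)\in u$, so different residues give different values of $X_g$. Thus the $a_u$ are distinct and $X_g$ is a key. For $g\in S$, each value of $X_g$ occurs with at most $k$ values of $Y_g$, because $N$ is a model.

Lemma 3(a) therefore applies with $\Gamma$ in place of $S$. With Proposition 1, it gives $|A|\le k^mn^{\kappa(Q)}$. So each of the at most $m$ batches has $O(n^{\kappa(P)})$ calls.

*Lower bound.* Choose a minimal rule, an atom $g$, and $h\in H_\Gamma$ with $h(X_g)=\kappa(P)$. Apply Lemma 3(b) with $S=\Gamma\setminus\{g\}$ and $U=\{g\}$ to obtain $A$. The facts $\hat a(g)$ for $a\in A$ have distinct prompts. Lemmas 4 and 1 give

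$$\mathrm{opt}_P(I_A)\ge|A|/3\ge n^{\kappa(P)-o(1)}.$$

The instance has size $O(n)$, and rescaling $n$ does not change the exponent. ∎

The same construction shows when the vocabulary itself must be searched. Call a rule *grounded* if the closure of $\mathrm{var}(B)$ under its dependencies $X_g\to Y_g$ is $V$. This is the executability condition from querying under access limitations (Li 2003).

**Corollary 1.** *If all minimal rules of a positive pattern $P$ are grounded, EvalCover makes a number of calls polynomial in $|G|$, independently of $D$. Otherwise there are a fixed graph $G$ and arbitrarily large vocabularies $D$ with $\mathrm{opt}_P(G,D)=\Omega(|D|)$.*

*Proof.* For a grounded rule, match $B$ and then call the atoms in the order of the closure. At most $k^m(|G|+1)^{|B|}$ partial valuations arise at each step. This bounds $\mathrm{opt}_P(I)$, and Theorem 1 applies.

Otherwise, some minimal rule has closure $Z\ne V$, and hence an atom $g$ with $X_g\not\subseteq Z$. Let $A=\{a_1,\dots,a_t\}$, where $a_i$ equals $0$ on $Z$ and $i$ elsewhere. This relation is $\Gamma$-functional and has $X_g$ as a key. The graph $G_A$ does not depend on $t$, and $|D_A|=\Theta(t)$. Lemmas 4 and 1, with $S=\Gamma\setminus\{g\}$, give the bound $t/3$. ∎

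The introductory query of Thapa and Staab has one triple pattern on $x$ and dependencies $xz\to y$ and $y\to z$. It is not grounded. With fixed parameters, their evaluator makes boundedly many calls per outer binding. Its coverage assumption therefore fails for some black-box model, already on a graph with one triple.

## 6 Algebraic Plans and the Limits of Rewriting

### 6.1 First-Order Plans

We now equip each vocabulary with a linear order.

**Definition 7.** A *plan* is a finite sequence of stages $(\pi_j,\varphi_j(\bar x))$. Each $\varphi_j$ is a first-order formula over $G$, the constants in $C$, the order, and the prompts and facts of earlier stages. Its quantifiers range over $D$. Stage $j$ calls $(\pi_j,\bar c)$ for every $\bar c$ that satisfies $\varphi_j$.

The plan is *correct* for $P$ if $P(I,M)=P(I,M')$ whenever $M'$ agrees with $M$ on all prompts called on $(I,M)$. Its cost is the number of distinct prompts called.

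The SPARQL operators, including Opt, Minus, and Diff, are first-order definable (Angles and Gutierrez 2008). So the bottom-up evaluation of any fixed expression in this algebra, with each GenOp invoked on the solutions of a subexpression, is a plan. Caching and the final assembly of answers are free.

**Theorem 3** (Exact power of plans). *Let $P$ be a fixed positive pattern.*

*(a) Some correct plan, using neither negation nor order, makes $O(n^{\sigma(P)})$ calls on instances of size at most $n$.*

*(b) Fix any finite set of correct plans. For infinitely many $n$, there are an ordered instance of size at most $n$ and a model on which every plan in the set makes at least $n^{\sigma(P)-o(1)}$ calls.*

For (b), we take a bad instance for each atom that might be checked next, and multiply these instances. A first-order plan cannot tell which factor is large. We can therefore observe its choice and then enlarge the factor that is bad for that choice.

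Fix a minimal rule and $S\subsetneq\Gamma$. Let $A$ be $S$-functional, with the values of each variable linearly ordered. Let $\mathfrak A(A)$ be the structure $(D_A,G_A,M_A)$, expanded by the constants, a unary predicate for each colour, and an order. The order compares colours first, in a fixed way, and then values. For fixed $q$, let $\mathrm{tp}(A,a)$ be the first-order type of quantifier rank $q$ of the tuple $(\hat a(v))_{v\in V}$ in $\mathfrak A(A)$. There are finitely many such types (Libkin 2004, Chapter 3).

Let $Z$ be the closure of $\emptyset$ under the dependencies of $S$. Every $S$-functional relation is constant on $Z$. We use two operations, ordering the new values lexicographically.

- The *product* $A^1\otimes\dots\otimes A^r$ consists of all functions $v\mapsto(a^1(v),\dots,a^r(v))$ with $a^j\in A^j$.
- The *sum* $A_1\oplus\dots\oplus A_L$ contains a copy of each $a\in A_i$. The copy has value $0$ on $Z$ and value $(i,a(v))$ at $v\notin Z$.

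**Lemma 5.** *Products and sums of $S$-functional relations are $S$-functional. The type of a product tuple is determined by the types of its components. Given $a_l\in A_l$ for all $l$, the type of the copy of $a_i$ in the sum is determined by $i$ and the sequence of types $\mathrm{tp}(A_l,a_l)$.*

The proof is in Appendix B.

*Proof of Theorem 3(a).* For each minimal rule, start with $S_0=\emptyset$. Choose $g_i\notin S_{i-1}$ with $e(S_{i-1},g_i)\le\sigma(P)$, and put $S_i=S_{i-1}\cup\{g_i\}$.

Stage $i$ calls the prompt of $a(g_i)$ for every valuation $a$ with $a(B)\subseteq G$ and $a(S_{i-1})\subseteq M$. By induction, these valuations are definable by joining $B$ with the results of the earlier stages. Lemma 3(a) bounds the stage by $k^mn^{\sigma(P)}$ calls. After the last stage all matches are known, so the plan is correct by Lemma 2. ∎

*Proof of Theorem 3(b).* Write $\sigma=\sigma(P)$, and let the plans be $\Pi_1,\dots,\Pi_L$. Unfolding the stages gives, for each plan and template, a first-order formula over the ordered instance and the model that defines the prompts called. Let $q$ bound the quantifier ranks of these formulas.

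Choose a minimal rule and a set $S$ that attain $\sigma$. Write $\Gamma\setminus S=\{g_1,\dots,g_r\}$, so that $e(S,g_j)\ge\sigma$ for every $j$.

*Step 1: fix the types.* By Lemma 3(b), for each $j$ there are $n$-bounded $S$-functional relations $A^j_n$ of size at least $n^{\sigma-o(1)}$ with key $X_{g_j}$. Order their values arbitrarily. Let $\tau^j_n$ be a most frequent type in $A_n^j$, and let $E^j_n$ be the set of tuples of that type. The number of types does not depend on $n$, so $|E^j_n|\ge n^{\sigma-o(1)}$.

Choose an infinite set $J$ of values of $n$ on which $(\tau^1_n,\dots,\tau^r_n)$ is constant. Put $n_0=\min J$.

*Step 2: hide the large factor.* For $n\in J$ and $j\le r$, define

$$W^j_n=A^1_{n_0}\otimes\dots\otimes A^{j-1}_{n_0}\otimes A^j_n\otimes A^{j+1}_{n_0}\otimes\dots\otimes A^r_{n_0}.$$

Call a tuple *typical* if each component lies in the set $E$ of its factor. By Lemma 5, all typical tuples of all these products have the same type.

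For $\bar\jmath\in\{1,\dots,r\}^L$, put

$$A(n,\bar\jmath)=W_n^{j_1}\oplus\dots\oplus W_n^{j_L}.$$

By Lemma 5 again, the type in $A(n,\bar\jmath)$ of a typical tuple of summand $i$ depends only on $i$. It does not depend on the tuple, on $n$, or on $\bar\jmath$.

*Step 3: read off each plan's choice.* Run $\Pi_i$ on $(I_A,M_A)$ for $A=A(n,\bar\jmath)$, and let $a$ be a typical tuple of summand $i$. By Lemma 4 and correctness, the plan calls the prompt of $\hat a(g_j)$ for some $j$. Whether it calls that prompt is determined by the type of $a$. So one index $j_i^*$ works for all $n\in J$, all $\bar\jmath$, and all typical tuples of summand $i$.

*Step 4: enlarge the chosen factors.* Take $A=A(n,(j_1^*,\dots,j_L^*))$. Fix $i$ and write $j=j_i^*$. The large factor of summand $i$ is $A_n^j$, in which $X_{g_j}$ is a key. Hence $\Pi_i$ calls at least $|E^j_n|\ge n^{\sigma-o(1)}$ distinct prompts. This holds for every $i$ on the same instance and model.

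Finally, $A$ is $(Ln_0^{r-1}n)$-bounded, so the instance has size $O(n)$. Rescaling $n$ completes the proof. ∎

### 6.2 An Unbounded Gap

**Theorem 4.** *For every integer $d\ge2$ and every $\varepsilon>0$, there is a simple pattern with at most $d$ placeholders per template such that $\kappa\le1+\varepsilon$ and $\sigma=d$.*

*Proof.* Take $t\ge2$ disjoint groups of variables $X_i=\{x_{i1},\dots,x_{id}\}$, with union $X$. Form a cycle of GenOps $g_1,\dots,g_t$, where $g_i$ has placeholders $X_i$ and outputs $X_{i+1}$, with indices modulo $t$. For each $\lambda\in\{1,\dots,d\}^t$, add a variable $w_\lambda$ and a triple pattern $(w_\lambda,\texttt{a},\texttt{:C})$. Also add a GenOp $f_\lambda$ with placeholder $w_\lambda$ and outputs $x_{1\lambda_1},\dots,x_{t\lambda_t}$.

*Plan exponent.* Let $S$ consist of the $f_\lambda$. Given $i$, let $X_i$ consist of independent uniform bits, make the other groups constant, and put $w_\lambda=x_{i\lambda_i}$. The resulting entropy function lies in $H_S$ and has $h(X_i)=d$. So $\sigma\ge d$. Equality holds because no template has more than $d$ placeholders.

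*Call exponent.* Let $h\in H_\Gamma$. The cycle gives $h(X\mid X_i)=0$ for every $i$. Starting from $T_0=\emptyset$, we choose one variable from each group. At step $i$,

$$h(X\mid T_{i-1})=h(X_i\mid T_{i-1})\le\sum_{j=1}^dh(x_{ij}\mid T_{i-1}).$$

Let $\lambda_i$ index a largest summand, and put $T_i=T_{i-1}\cup\{x_{i\lambda_i}\}$. Then $h(X\mid T_i)\le(1-1/d)\,h(X\mid T_{i-1})$. Since $T_t$ is the output set of $f_\lambda$,

$$1\ge h(w_\lambda)\ge h(T_t)\ge\bigl(1-(1-1/d)^t\bigr)\,h(X).$$

For large $t$ this gives $h(X)\le1+\varepsilon$. Every placeholder set is contained in $X$ or is a single variable, so Proposition 1 gives $\kappa\le1+\varepsilon$. ∎

### 6.3 Plans with Counting

A *counting stage* has a template $\pi$, a formula $\varphi(\bar x,\bar z)$, and a rational parameter $\rho$. Let $W$ be the set of tuples satisfying $\varphi$, and let $n$ be the instance size. If $W\neq\emptyset$, the stage calls $(\pi,\bar c)$ whenever at least $|W|/n^\rho$ tuples of $W$ begin with $\bar c$. This is a grouped count with a threshold, and it makes at most $n^\rho$ calls.

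**Proposition 2.** *For every positive pattern $P$ and rational $\rho>\kappa(P)$, some correct plan with ordinary and counting stages makes $O(n^\rho)$ calls.*

The proof is in Appendix B.

## 7 Undecidability

EvalCover attains the exponent $\kappa$ without computing it. We now show that exact tests on $\kappa$ are undecidable. We use the following result of Yashfe (2025, Theorem 1 in its matroid form): *no algorithm decides whether the rank function of a given matroid on a finite set $V$ lies in $\mathcal E_V$.* Our encoding follows the use of matroids in network coding (Dougherty, Freiling, and Zeger 2007).

**Theorem 5.** *Given a simple pattern $P$ and an integer $r$, it is undecidable whether $\kappa(P)=r$. It is also undecidable whether $\kappa(P)=\sigma(P)$.*

*Proof.* Take a matroid of rank $r$ on $V$. We may assume $r\ge2$, since matroids of smaller rank are entropic. Let $P_0$ have a triple pattern $(v,\texttt{a},\texttt{:C})$ for each $v\in V$. For each independent set $X$, give it a GenOp with placeholders $X$ and outputs $\mathrm{cl}(X)\setminus X$. Then $\kappa(P_0)\le r$.

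If the rank function lies in $\mathcal E_V$, then it lies in $H_\Gamma$, and $\kappa(P_0)=r$ by Proposition 1.

Conversely, suppose $\kappa(P_0)=r$. Then some $h\in H_\Gamma$ has $h(V)\ge r$. Every basis $X$ has $h(X)=h(V)$. Subadditivity and $h(v)\le1$ then force $h(X')=|X'|$ for every subset $X'$ of a basis. If $X'$ is a maximal independent subset of $W$, then $X'\subseteq W\subseteq\mathrm{cl}(X')$, so $h(W)=|X'|$. Thus $h$ is the rank function. This proves the first claim.

For the second, let $P_1$ be the pattern of Theorem 4 with $d=r$ and $\varepsilon=1/2$, on fresh variables and templates. Put $P=P_0\ \mathrm{Join}\ P_1$. Let $S$ contain all atoms except the cycle of $P_1$, and make the variables of $P_0$ constant. As in Theorem 4, this gives $\sigma(P)=r$.

Members of $H_\Gamma$ restrict to either part, and extend from either part by constant variables. Hence $\kappa(P)=\max(\kappa(P_0),\kappa(P_1))$. Since $\kappa(P_1)<r$, we have $\kappa(P)=\sigma(P)$ exactly when $\kappa(P_0)=r$. ∎

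## 8 Conclusions and Future Work

For positive patterns over a known finite vocabulary and a bounded black-box model, complete self-support evaluation has call exponent $\kappa$. First-order rewriting has exponent $\sigma$, which a fixed ordering of the atoms of each minimal rule already attains. To go below $\sigma$, an engine needs more than additional rewrite rules. Counting prompts, or choosing maximal disjoint families of them, is enough.

Our bounds concern calls. The running time of EvalCover is polynomial, but can be far larger than $n^\kappa$. The lower bounds are worst-case statements and do not exclude savings from the structure of a particular language model. Patterns with negation, unbounded recursion, and similarity classes that depend on the generated values remain untreated. Theorem 5 also leaves open whether $\kappa$ can be computed to any prescribed accuracy.

## Appendix A: Proofs for Minimal Rules and Exponents

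### A.1 Proof of Lemma 2

Every answer of a quotient of a basic rule is an answer of $P$.

Conversely, take a match of a basic rule that yields $\mu$. Identify variables with equal values, and replace each variable whose value lies in $C$ by that constant. The resulting quotient has a match that yields $\mu$ and is injective on variables and constants. Its atoms thus embed into the model, so it is consistent.

Among the consistent quotients that yield $\mu$, choose $Q$ with the fewest atoms. Suppose $\mathrm{hd}\in P(I_Q,\Gamma\setminus\{g\})$ for some $g$. The same construction gives a consistent quotient $Q'$ with an injective match into $(I_Q,\Gamma\setminus\{g\})$ that yields $\mathrm{hd}$. Then $Q'$ has fewer atoms than $Q$. Composing the two matches shows that $Q'$ yields $\mu$, a contradiction. So $Q$ is minimal. ∎

### A.2 Proof of Lemma 3

We use one pruning step. Suppose each value of $X$ occurs with at most $\Delta$ values of $Y$. For each value of $X$, keep only the tuples with one most frequent value of $Y$. This enforces $X\to Y$ and retains at least a $1/\Delta$ fraction of the relation.

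*(a)* Keep one tuple for each value of $X_g$, and prune once for each atom of $S$. This leaves an $S$-functional relation $A'$ with key $X_g$ and $|A'|\ge|A[X_g]|/k^{|S|}$. Let $h$ be the entropy function of a uniformly random tuple of $A'$, divided by $\log_2n$. Then $h\in H_S$, so

$$\log_n|A'|=h(X_g)\le e(S,g).$$

*(b)* Fix $\delta>0$. By the definition of $\mathcal E_V$ and continuity, there is a distribution with rational probabilities whose entropy function $h'$ is within $\delta$ of $h$ on every set. Let $\ell$ be the largest multiple of a common denominator of these probabilities with $2^{\ell(1+\delta)}\le n$.

Let $T$ consist of all assignments of words of length $\ell$ to the variables such that the $\ell$ columns have exactly this empirical distribution. Each $T[W]$ is the corresponding set for the marginal on $W$. The standard estimate for type classes (Cover and Thomas 2006, Theorem 11.1.3) gives

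$$(\ell+1)^{-c}\,2^{\ell h'(W)}\le|T[W]|\le2^{\ell h'(W)},$$

with $c$ independent of $\ell$. In particular, $T$ is $n$-bounded.

Permutations of the columns act transitively on $T$. Hence, for $W\subseteq W'$, all fibres of the projection $T[W']\to T[W]$ have equal size. For $g\in S$, each value of $X_g$ therefore occurs with

$$|T[X_g\cup Y_g]|\,/\,|T[X_g]|\le n^{2\delta+o(1)}$$

values of $Y_g$. Pruning leaves an $S$-functional relation $T'$ with $|T'|\ge|T|\,n^{-2\delta|S|-o(1)}$.

Now select tuples of $T'$ greedily. After each selection, discard every tuple that agrees with the selected one on $X_g$ for some $g\in U$. Each step removes at most $\sum_{g\in U}|T|/|T[X_g]|$ tuples. The selected relation has the required keys, and its size is at least

$$n^{(\theta-\delta)/(1+\delta)-2\delta|S|-o(1)}.$$

Since $\delta$ was arbitrary, a largest relation with the required properties has size at least $n^{\theta-o(1)}$. ∎

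### A.3 Proof of Proposition 1

Taking $S=\Gamma\setminus\{g\}$ and using $H_\Gamma\subseteq H_S$ gives $\kappa(Q)\ge e(\Gamma,g)$ for every $g$.

Conversely, let $S$ and $h$ attain $\kappa(Q)$. Apply Lemma 3(b) with $U=\Gamma\setminus S$. The resulting relations are $\Gamma$-functional, because a key determines all variables. Lemma 3(a) then gives $n^{\kappa(Q)-o(1)}=O(n^{e(\Gamma,g)})$ for each $g\in U$. This proves the formula.

Now let $P$ be simple. Its rule is consistent because the templates are distinct. It is minimal because deleting an atom leaves no fact for that atom's template. The atoms of a quotient under a substitution $s$ correspond bijectively to those of $Q$. If $h'$ lies in the quotient's set $H_S$, then $h(W)=h'(s(W)\setminus C)$ lies in the corresponding set for $Q$, with the same values on the placeholder sets. So passing to a quotient increases neither exponent. ∎

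## Appendix B: Proofs for Plans

### B.1 Proof of Lemma 5

Dependencies hold componentwise in a product. For a sum, consider $g\in S$. If $X_g\subseteq Z$, then $Y_g\subseteq Z$ is constant. Otherwise, tuples that agree on $X_g$ belong to the same summand, where the dependency holds.

For the types we use the Ehrenfeucht–Fraïssé theorem: two tuples have the same type of rank $q$ exactly when Duplicator wins the $q$-round game that starts from them (Libkin 2004, Chapter 3).

*Products.* An element of colour $v$ is a tuple of elements of colour $v$, one from each factor. A constant corresponds to itself in every factor. A triple or fact holds in the product exactly when it holds in every factor. Indeed, its colours determine the member of $B$ or $S$ that it instantiates, and witnesses in the factors multiply to a witness in the product. Equality and order are determined by the colours and the componentwise comparisons.

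Duplicator plays a winning strategy in each factor. These strategies preserve colours, so the replies form an element of the product. By the preceding paragraph, the combined strategy wins.

*Sums.* There is exactly one element of each colour in $Z\cup C$, and these elements are shared. Every other element belongs to one summand. Summand $l$, together with the shared elements, induces a copy of $\mathfrak A(A_l)$, and every triple or fact lies within such a copy. The order between different summands is determined by colours and summand indices.

Equal tuple types give Duplicator a winning strategy on each pair of corresponding summands. Duplicator answers a move in summand $l$ by the strategy for $l$. A move on a shared element is played in all summands, and each strategy must reply with the unique element of that colour. The combined strategy preserves all relations and wins. ∎

### B.2 Proof of Proposition 2

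Treat each minimal rule in turn, and write $\kappa=\kappa(P)$. A valuation $a$ with $a(B)\subseteq G$ has *status* $S$ if the facts $a(S)$ have been returned and no prompt of $a(\Gamma\setminus S)$ has been called. A valuation with no status has been refuted. Statuses are first-order definable, and the status of a valuation only grows until it is refuted.

We eliminate the statuses $S\subsetneq\Gamma$ in order of increasing size. Let $W$ be the set of valuations with status $S$. Since all smaller statuses are empty, $W$ can only shrink. Suppose it is nonempty.

For the analysis, take a maximal subset $A\subseteq W$ in which every $X_g$ with $g\notin S$ is a key. Lemma 3(a), applied with $\Gamma$, gives $|A|\le k^mn^\kappa$. By maximality, every member of $W$ agrees with a member of $A$ on $X_g$ for some $g\notin S$.

For each $g\notin S$, run a counting stage that groups this same set $W$ by the prompt of $g$. A valuation keeps status $S$ only if each of its groups has fewer than $|W|/n^\rho$ members. At least one of its groups meets $A$. So the number of valuations that keep status $S$ is at most

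$$m\,|A|\,|W|/n^\rho\le mk^mn^{\kappa-\rho}\,|W|.$$

Initially $|W|\le n^{|V|}$. After $\lceil|V|/(\rho-\kappa)\rceil$ repetitions, $O(1)$ valuations remain. Ordinary stages call all their prompts, which empties status $S$.

At the end, every valuation satisfying $B$ is either refuted or a known match. The plan is therefore correct by Lemma 2. It has constantly many stages, each making $O(n^\rho)$ calls. ∎
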